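\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{Making $p$-values positively dependent in variable selection: a construction from three residuals, and its optimality when the noise variance is known}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{ST} use knockoffs to build $p$-values for Gaussian regression coefficients on which the Benjamini-Hochberg (BH) method is valid. Their exact $t$-tests need $n>2d$ observations for $d$ variables, and the variances of their estimates can exceed those of least squares by a factor of order $d$. We replace the knockoffs by three residuals and a nonlinear reflection. For every full-rank design with $n\ge d+4$ and unknown noise variance, this gives two-sided $t$-test $p$-values that are positively regression dependent. The variance factor is $1+\rho<2$, where $\rho$ is the largest absolute correlation between two least squares estimates. We then prove matching lower bounds for known noise variance, over all randomized constructions whose $p$-values have the marginal laws of two-sided $z$-tests. For each design, positive regression dependence is attainable exactly when the knockoff matrix inequality holds on the $2\times2$ principal submatrices. With no assumption on the dependence, $2$ is the smallest variance factor at which BH can have false discovery rate at most $\pi_0\alpha$ for every design and level $\alpha$, where $\pi_0$ is the proportion of null variables.
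\end{abstract}

\noindent{\bf Key words and phrases}: False discovery rate; Knockoff; Lower bound; Positive regression dependence.

\section{Introduction}

A convenient way to select variables is to compute one $p$-value for each and pass the list to a standard multiple testing method. The guarantees of such methods depend on the joint law of the list. This paper determines how much precision must be given up to obtain a joint law for which they hold.

We work with the linear model
\begin{equation}\label{model}
Y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N_n(0,\tau^2I_n),
\end{equation}
where $X$ is a fixed $n\times d$ matrix of rank $d\ge2$. Write $\Sigma=X'X$ and $\Gamma=\Sigma^{-1}$, so that the least squares estimate is $\hat\beta\sim\mathcal N_d(\beta,\tau^2\Gamma)$. The hypotheses are $H_j:\beta_j=0$, with two-sided alternatives, and $\pi_0$ is the proportion that are true. The false discovery proportion (FDP) is the fraction of rejected hypotheses that are true, taken as zero if none is rejected. Its mean is the false discovery rate (FDR).

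Given $u_1,\dots,u_d\ge0$ with sum at most one, the weighted BH method \citep{GRW} finds the largest integer $R\ge0$ such that $P_j\le Ru_j$ for at least $R$ indices $j$, and rejects those hypotheses. The method of \citet{BH} at level $\alpha$ has $u_j=\alpha/d$. A vector $P$ of $p$-values is \emph{positively regression dependent} (PRDS) if $\PP(P\in A\mid P_j=t)$ is nondecreasing in $t$ for every true $H_j$ and every increasing measurable set $A$. We always require this at every value of the parameters. Under PRDS,
\begin{equation}\label{guar}
\FDR\le\sum_{j:\beta_j=0}u_j,
\end{equation}
which is $\pi_0\alpha$ for BH \citep{BY,BR}.

Two-sided least squares $p$-values need not be PRDS, and BH can indeed exceed its level on correlated two-sided Gaussian tests \citep{Dob,Lei}. \citet{ST} avoid the problem with a knockoff matrix $\tilde X$ of \citet{BC}, built from a positive diagonal matrix $D\prec2\Sigma$. They observe that $D^{-1}(X-\tilde X)'Y$ is unbiased for $\beta$, with independent coordinates of variance $\tau^2v_j$, where $v_j=2/D_{jj}$. BH is valid on the resulting $t$-tests, which have $n-2d$ degrees of freedom. Their Bonferroni-BH method first screens the variables with a second, independent estimate. Boundary cases included, the variances that knockoffs can deliver are those with
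\begin{equation}\label{K}
\diag(v)-\Gamma\succeq0 .
\end{equation}
We call $v_j/\Gamma_{jj}$ the \emph{variance factor} of variable $j$. Under \eqref{K}, a common factor must be at least the largest eigenvalue of the correlation matrix of $\hat\beta$, which can be close to $d$.

The closest later work is that of \citet{LF}. They interpret knockoffs as adding Gaussian noise to $\hat\beta$, and show that \eqref{K} can leave every fixed-design knockoff filter powerless when Bonferroni has full power. \citet{NM} reach the same matrix inequality for fixed linear transformations of the data. \citet{BiR} improve the screening step of Bonferroni-BH with e-value weights, keeping its two estimates. Another line of work keeps the least squares statistics and changes the thresholds, by a logarithmic correction \citep{BY}, by conditional calibration \citep{FL}, or by a shift \citep{SZ,GS}.

\citet[Remark 1(vi)]{ST} point out that their argument needs only PRDS in the testing step. We ask how far \eqref{K} can then be relaxed. The answer is that it need only hold for two variables at a time:
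\begin{equation}\label{P}
v_j\ge\Gamma_{jj},\qquad (v_j-\Gamma_{jj})(v_k-\Gamma_{kk})\ge\Gamma_{jk}^2\qquad\text{for all }j\ne k .
\end{equation}
The smallest common factor allowed by \eqref{P} is $1+\rho$, where
\[
\rho=\max_{j\ne k}|\Gamma_{jk}|/(\Gamma_{jj}\Gamma_{kk})^{1/2}<1 .
\]
Theorem \ref{t1} attains every $v$ in \eqref{P}, with unknown $\tau$ and $n\ge d+4$. Theorems \ref{t2}--\ref{t4} show that, for known $\tau$ and $p$-values distributed as those of $z$-tests, the approach can be taken no further. The proofs are in the Supplementary Material at the end of the paper.

\section{Proposed method and its optimality}

A \emph{construction} of $p$-values is any measurable function of $Y$ and of independent auxiliary random variables whose law does not depend on $\beta$. It may depend on $X$, and on $\tau$ if $\tau$ is known.

We say that the $p$-values have \emph{type} $(v,\nu)$ if, at every parameter value, each $P_j$ has the law of the $p$-value of a two-sided $t$-test with $\nu$ degrees of freedom and noncentrality $\beta_j/(\tau\sqrt{v_j})$. The value $\nu=\infty$ stands for $z$-tests with $\tau$ known. The type fixes the marginal laws, and hence the power of each test at every level. It places no restriction on the dependence. The testing $p$-values of \citet{ST} have type $(v,n-2d)$ with $v_j=2/D_{jj}$.

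\subsection{The construction}

{\it Method 1.} Reflected BH.
\begin{itemize}
\item[Step 1] Choose $v$ satisfying \eqref{P}, for instance $v_j=(1+\rho)\Gamma_{jj}$. Put $c_j=(v_j-\Gamma_{jj})^{1/2}$.
\item[Step 2] Without looking at $Y$, fix an $n\times3$ matrix $Q$ with $Q'Q=I_3$ and $Q'X=0$. Put
\[
W=(W_1,W_2,W_3)'=Q'Y,\quad \nu=n-d-3,\quad \hat\tau^2=\frac{\|Y-X\hat\beta\|^2-\|W\|^2}{\nu}.
\]
If $\tau$ is known, instead draw $W\sim\mathcal N_3(0,\tau^2I_3)$ independently of $Y$, and put $\nu=\infty$ and $\hat\tau=\tau$.
\item[Step 3] For $j=1,\dots,d$, compute
\begin{equation}\label{N}
N_j=\max\Big\{|\hat\beta_j|+c_jW_1,\ \ c_j\frac{W_1+\|W\|}{2}\Big\},\qquad T_j=\frac{N_j}{\hat\tau\sqrt{v_j}},
\end{equation}
and let $P_j$ be the two-sided tail probability of the $t_\nu$ distribution at $T_j$.
\item[Step 4] Apply BH at level $\alpha$ to $P_1,\dots,P_d$.
\end{itemize}

\begin{theorem}\label{t1}
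Under \eqref{model}, suppose that $n\ge d+4$ or that $\tau$ is known. The $p$-values of Method 1 have type $(v,\nu)$ and are PRDS. In particular, they satisfy \eqref{guar} for all weights, and Method 1 has $\FDR\le\pi_0\alpha$.
\end{theorem}

{\it Remark} 1. (i) Condition \eqref{K} implies \eqref{P}. Every vector of variances available from knockoffs is therefore available here, with $n-d-3$ degrees of freedom in place of $n-2d$.

(ii) Formula \eqref{N} combines two classical ideas. One-sided Gaussian tests with nonnegative correlations are PRDS \citep{BY}, and the shared term $c_jW_1$ makes the correlations between $\pm\hat\beta_j+c_jW_1$ and $\pm\hat\beta_k+c_kW_1$ nonnegative for $j\ne k$. The second term of the maximum restores the exact folded normal law. It is Skorokhod's formula for reflected Brownian motion started at $|\hat\beta_j|$, written with a three-dimensional Gaussian vector as in the theorem of \citet{Pit}. Our proof is elementary and does not use Brownian motion.

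(iii) Taking equal weights on a set of true nulls in \eqref{guar} gives the Simes inequality for that set. Closed testing with Simes tests is thus also valid on these $p$-values.

(iv) The choice $v_j=2\Gamma_{jj}$ does not involve the correlations. With it, the theorem applies to two-sided tests of Gaussian means with known variances and an unknown correlation matrix.

\subsection{Lower bounds}

The first bound holds design by design. It shows that no other dependence structure can give the guarantee \eqref{guar} at smaller variances.

\begin{theorem}\label{t2}
Fix $X$ and $v\in(0,\infty)^d$, and let $\tau$ be known.

\noindent{\rm(a)} The following are equivalent.
\begin{itemize}
\item[\rm(i)] Condition \eqref{P} holds.
\item[\rm(ii)] Some construction of type $(v,\infty)$ is PRDS.
\item[\rm(iii)] Some construction of type $(v,\infty)$ satisfies \eqref{guar} for all $\beta$ and all weights.
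\end{itemize}
{\rm(b)} There is a PRDS construction of type $(v,\infty)$ with equality in \eqref{guar}, for all $\beta$ and all $u\in(0,1/d]^d$, if and only if the knockoff condition \eqref{K} holds.
\end{theorem}

\citet{ST} emphasize that their FDR is exactly $\pi_0\alpha$ when $\tau$ is known. By part (b), knockoffs are already optimal among PRDS constructions if such equality is required for all weights.

The proof of Theorem \ref{t2} uses very unequal weights. The next result concerns ordinary BH, at levels in any fixed interval. For $0<\rho<1$ let
\[
\kappa_\rho=\tfrac12\Big[1+\rho+\{(1-\rho)^2+4\rho^2\}^{1/2}\Big].
\]

\begin{theorem}\label{t3}
Fix $0<\rho<1$, $0<\kappa<\kappa_\rho$ and $0<\alpha_1<\alpha_2<1$. Let $\tau$ be known and $\Gamma=(1-\rho)I_d+\rho\one\one'$. For all sufficiently large $d$, and every construction of type $(v,\infty)$ with $\max_jv_j\le\kappa$, there are $\beta$ and $\alpha\in[\alpha_1,\alpha_2]$ at which BH has $\FDR>\pi_0\alpha$.
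\end{theorem}

Since $\kappa_\rho\to2$ as $\rho\to1$, Theorems \ref{t1} and \ref{t3} identify the sharp constant.

\begin{corollary}\label{c1}
Let $\tau$ be known and $\kappa>0$. Every design admits $p$-values of type $(v,\infty)$ with $v_j=\kappa\Gamma_{jj}$, on which BH has $\FDR\le\pi_0\alpha$ for all $\beta$ and all $\alpha\in(0,1)$, if and only if $\kappa\ge2$.
\end{corollary}

\subsection{Paired $p$-values}

We now add the screening step, taking $\tau$ as known. A \emph{$(\kappa_1,\kappa_2)$-pair} consists of two vectors $P^{(1)}$ and $P^{(2)}$ that are independent of each other for every $\beta$, where $P^{(i)}$ has type $((\kappa_i\Gamma_{jj})_{j},\infty)$ and $P^{(2)}$ is PRDS. Bonferroni-BH is weighted BH on $P^{(2)}$ with $u_j=\sqrt\alpha\,\one(P^{(1)}_j\le\sqrt\alpha)/d$. Conditioning on $P^{(1)}$ in \eqref{guar} shows that its FDR is at most $\pi_0\alpha$ for any such pair.

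\begin{theorem}\label{t4}
Let $\tau$ be known and $\kappa_1,\kappa_2>0$. A given design admits a $(\kappa_1,\kappa_2)$-pair if $1/\kappa_1+(1+\rho)/\kappa_2\le1$. Every design admits one if and only if
\[
1/\kappa_1+2/\kappa_2\le1 .
\]
\end{theorem}

{\it Remark} 2. (i) If \eqref{P} fails, then (ii) and (iii) of Theorem \ref{t2}(a) also fail for type $(v,\nu)$, once $\nu$ exceeds a number depending on $\Gamma$ and $v$. We do not claim that Method 1 is optimal for small $\nu$.

(ii) The necessity of \eqref{P} for PRDS does not require exact marginal laws. It holds for all valid $p$-values whose power is at least that of type $(v,\infty)$, at every level and every $\beta$. This and part (i) are proved together with Theorem \ref{t2}.

(iii) The lower bounds concern exact guarantees, and the violations they detect may be numerically small. They use the whole power function, including very small type II errors. Those stated in terms of the FDR also use uniform null $p$-values, and the bound \eqref{guar} or $\pi_0\alpha$ rather than $\alpha$. They do not restrict methods that change the BH thresholds, and we do not claim that Method 1 is more powerful than that of \citet{FL}.

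\section{Examples}

{\it Equicorrelated estimates.} Let $\Gamma=(1-\rho)I_d+\rho\one\one'$ with $\rho\in(0,1)$ fixed. This arises when $d$ treatments are compared with one control, and is the leading example of \citet{LF}. For $d=100$ and $\rho=1/2$, the smallest common variance factor is $50.5$ with knockoffs and $1.5$ with Method 1.

Unequal variances do not rescue knockoffs, since \eqref{K} gives $\sum_j1/v_j\le\one'\Sigma\one<1/\rho$. To see the effect on power, let $\tau=1$ be known, fix $\alpha$, and let $d\to\infty$. Suppose that a fixed positive proportion of the coefficients have absolute value $b$ and the others vanish, where $5\log d\le b^2=o(d)$.

For any choice of $D$, the average absolute noncentrality of the knockoff tests is at most $b/\sqrt{\rho d}\to0$. The $p$-values are independent, so their empirical distribution function converges uniformly, in probability, to the uniform one. BH at level $\sqrt\alpha$ therefore makes $o_P(d)$ rejections. Bonferroni-BH rejects a subset of these, and its power tends to zero. In Method 1 every signal has noncentrality at least $(2.5\log d)^{1/2}$ in absolute value, while the critical value at level $\alpha/d$ is at most $\{2\log(d/\alpha)\}^{1/2}$. Its power tends to one.

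\vskip6pt
{\it Autoregressive designs.} Let $\Sigma_{jk}=2^{-|j-k|}$, the population matrix in the simulations of \citet{ST}. Then $\Gamma$ is tridiagonal. Neighbouring estimates have correlation $-0.4$, or $-1/\sqrt5$ at the two ends. As $d\to\infty$, knockoffs need a common factor of at least $1.8$. Method 1 needs $1+1/\sqrt5<1.45$.

\vskip6pt
{\it Random designs.} Let $X$ have independent standard normal entries, and let $C$ be the correlation matrix of $\hat\beta$ given $X$. Up to sign, $C_{jk}$ is the cosine between two independent isotropic vectors in dimension $n-d+2$. Hence $\PP(|C_{jk}|>x)\le2e^{-(n-d)x^2/2}$. With probability at least $1-1/d$, the factor of Method 1 is at most
\[
1+\{6\log d/(n-d)\}^{1/2}.
\]
A common knockoff factor is at least $\mathrm{tr}(C^2)/d$, whose mean is $1+(d-1)/(n-d+2)$. When $d\to\infty$ and $n/d$ tends to a constant above one, the loss of Method 1 vanishes in probability, while the mean loss of knockoffs does not vanish.

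\section{Concluding Remarks}

Knockoffs make the estimates independent, which can multiply their variances by a factor of order $d$. Positive dependence suffices for BH and never costs more than a factor of two. Corollary \ref{c1} shows that this factor cannot be reduced in the setting considered there.

Method 1 has two practical drawbacks. Its output depends on the choice of $Q$, and the shared $W$ moves all statistics together, which can make the number of discoveries quite variable. Also, the adaptive method of \citet{ST} estimates $\pi_0$ using independence, and Theorem \ref{t1} does not justify that step.

We leave open the optimal variances for small $\nu$, and for unweighted BH in a given design. For large equicorrelated designs with known $\tau$, our results place the best common factor for unweighted BH between $\kappa_\rho$ and $1+\rho$.

\appendix
\section{Supplementary Material}

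By rescaling we take $\tau=1$. Write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\|\delta\|_\Sigma^2=\delta'\Sigma\delta$. We repeatedly use $\log\bar\Phi(x)\sim-x^2/2$ as $x\to\infty$.

\subsection{Three lemmas}

\begin{lemma}\label{l1}
Let $y\in\mathbb R$ and $r>0$, and let $w$ be uniform on $(-r,r)$. The increasing bijection $\psi(s)=\max\{|y|+s,(s+r)/2\}$ of $\mathbb R$ has inverse $\psi^{-1}(x)=\min\{x-|y|,2x-r\}$, and $\psi(w)$ has the law of $|y+w|$. Consequently $\psi^{-1}(|y+w|)$ is uniform on $(-r,r)$.
\end{lemma}

{\it Proof.} The inverse of a maximum of increasing bijections is the minimum of their inverses. By symmetry assume $y\ge0$. Both $\psi(w)$ and $|y+w|$ take values in $[\max(y-r,0),\,y+r]$. For $x$ in this interval, $|y+w|\le x$ means $-\min(r,x+y)\le w\le x-y$. This range has length $\min(x-y+r,2x)=\psi^{-1}(x)+r$. Thus $\PP(|y+w|\le x)=\PP\{w\le\psi^{-1}(x)\}$. \qed

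\vskip6pt
The next lemma is the standard proof of \eqref{guar}. We record it because we need the case of equality.

\begin{lemma}\label{l2}
Suppose $P_j$ is uniform and $u_j>0$. Let $R_j$ be the value of $R$ in weighted BH when $P_j$ is replaced by $0$, and put $g_r(t)=\PP(R_j\ge r\mid P_j\le t)$. Then
\[
\EE\frac{\one(H_j\text{ is rejected})}{\max(R,1)}\le u_j\Big[1-\sum_{r=2}^d\{g_r((r-1)u_j)-g_r(ru_j)\}\Big],
\]
with equality if $u_j\le1/d$. If $P$ is PRDS and $H_j$ is true, every term of the sum is nonnegative.
\end{lemma}

{\it Proof.} The hypothesis $H_j$ is rejected exactly when $P_j\le R_ju_j$, and then $R=R_j$. The left side is therefore
\[
\sum_{r=1}^d\frac{\min(ru_j,1)}{r}\{g_r(ru_j)-g_{r+1}(ru_j)\}.
\]
Bound the fraction by $u_j$ and regroup, using $g_1=1$ and $g_{d+1}=0$. The event $\{R_j\ge r\}$ is decreasing in $P$, so PRDS makes $g_r$ nonincreasing. \qed

\begin{lemma}\label{l3}
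Let $E$ be an event determined by a construction, and let $0<p<1$. If $\PP_{\beta^*}(E)\ge p$, then $\PP_\beta(E)\ge\bar\Phi\{\|\beta^*-\beta\|_\Sigma-\Phi^{-1}(p)\}$.
\end{lemma}

{\it Proof.} This is the Neyman-Pearson lemma for randomized tests of $\mathcal N_n(X\beta,I)$ against $\mathcal N_n(X\beta^*,I)$. \qed

\subsection{Proof of Theorem \ref{t1}}

The variables $\hat\beta$, $W\sim\mathcal N_3(0,I_3)$ and $\hat\tau$ are independent, and $\nu\hat\tau^2\sim\chi^2_\nu$ when $\nu<\infty$. A coordinate of a uniform point on a sphere in $\mathbb R^3$ is uniformly distributed. So, given $\|W\|$, the variable $W_1$ is uniform on $(-\|W\|,\|W\|)$.

\vskip6pt
{\it Marginal laws.} If $c_j=0$, then $N_j=|\hat\beta_j|$. Otherwise apply Lemma \ref{l1} conditionally on $y=\hat\beta_j$ and $r=c_j\|W\|$. In both cases $N_j$ has the law of $|\hat\beta_j+c_jW_1|$, which is that of $|\mathcal N(\beta_j,v_j)|$. As $N_j$ is independent of $\hat\tau$, the type is $(v,\nu)$.

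\vskip6pt
{\it A monotone representation.} Fix $j$ with $\beta_j=0$. We show that $(N_1,\dots,N_d)$ has the law of a vector $F(x,\omega)$ with the following properties: $x\sim|\mathcal N(0,v_j)|$ is independent of $\omega$; $F_j(x,\omega)=x$; and every $F_k$ is nonnegative and nondecreasing in $x$.

If $c_j=0$, then \eqref{P} forces $\Gamma_{jk}=0$ for all $k\ne j$. So $N_j$ is independent of the other coordinates and the claim is immediate.

Assume $c_j>0$, and put
\[
y=\hat\beta_j,\qquad w=c_jW_1,\qquad r=c_j\|W\|,\qquad \eta_k=\hat\beta_k-\Gamma_{jk}y/\Gamma_{jj}.
\]
The vector $\eta$ is independent of $(y,W)$. Define
\[
x=|y+w|,\qquad w^*=\min\{x-|y|,\,2x-r\}.
\]
By Lemma \ref{l1}, given $(y,r,\eta)$ the variable $w^*$ is uniform on $(-r,r)$, as is $w$. We may therefore replace $w$ by $w^*$ in \eqref{N}, keeping $(y,r,\eta)$, without changing the joint law. This gives
\begin{equation}\label{F}
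F_k=\max\Big\{\Big|\eta_k+\frac{\Gamma_{jk}}{\Gamma_{jj}}y\Big|+\frac{c_k}{c_j}w^*,\ \ \frac{c_k}{c_j}\,\frac{w^*+r}{2}\Big\}.
\end{equation}
Here $F_j=\psi(w^*)=x$, and $F_k\ge0$ because $w^*\ge-r$.

Let $\sigma$ be the sign of $y+w$. Let $\xi=y-(\Gamma_{jj}/v_j)(y+w)$ and $\zeta=c_j^2(W_2^2+W_3^2)$. The Gaussian variable $y+w$ is centred, because $\beta_j=0$, and is uncorrelated with $\xi$. Hence $x$ is independent of $\omega=(\sigma,\xi,\zeta,\eta)$. With $\lambda=c_j^2/v_j\in(0,1)$, we have
\[
y=(1-\lambda)\sigma x+\xi,\qquad w=\lambda\sigma x-\xi,\qquad r=(w^2+\zeta)^{1/2}.
\]

Hold $\omega$ fixed and increase $x$ by $h>0$. Then $y$ moves by $(1-\lambda)h$ in absolute value, and $r$ by at most $\lambda h$. Three facts follow.
\begin{itemize}
\item Both $x-|y|$ and $2x-r$ increase by at least $\lambda h$, and hence so does $w^*$.
\item The sum $w^*+r$ therefore does not decrease, and neither does the second term of the maximum in \eqref{F}.
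\item The first term of the maximum changes by at least
\[
-\frac{|\Gamma_{jk}|}{\Gamma_{jj}}(1-\lambda)h+\frac{c_k}{c_j}\lambda h=\frac{c_jc_k-|\Gamma_{jk}|}{v_j}\,h,
\]
which is nonnegative for $k\ne j$ by \eqref{P}.
\end{itemize}
This proves the representation.

\vskip6pt
{\it Studentization.} The vector $T$ has the law of $\{F_k(x,\omega)/(\hat\tau\sqrt{v_k})\}_k$, where $x$, $\omega$ and $\hat\tau$ are independent. We work with this version. If $\nu<\infty$, then $T_j=x/(\hat\tau\sqrt{v_j})$ is independent of $S=x^2/v_j+\nu\hat\tau^2$, since the ratio and the sum of two independent chi-squared variables are independent. Moreover,
\[
\hat\tau=\Big(\frac{S}{\nu+T_j^2}\Big)^{1/2},\qquad x=\Big(\frac{v_jS\,T_j^2}{\nu+T_j^2}\Big)^{1/2}.
\]
For fixed $(S,\omega)$, increasing $T_j$ increases $x$ and decreases $\hat\tau$. Each $F_k$ is nonnegative and nondecreasing in $x$, so no $T_k$ decreases. For $\nu=\infty$ the same conclusion holds with $\omega$ alone fixed.

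Thus $P$ is distributed as a function of $P_j$ and of variables independent of $P_j$, and each coordinate of this function is nondecreasing in $P_j$. This gives PRDS. Lemma \ref{l2} then gives \eqref{guar}, since a hypothesis with $u_j=0$ is almost surely not rejected. \qed

\subsection{Proof of Theorem \ref{t2} and Remark 2(i), (ii)}

{\it Part} (a). Theorem \ref{t1} gives (i)$\Rightarrow$(ii), and Lemma \ref{l2} gives (ii)$\Rightarrow$(iii). Assume (iii). Fix $j\ne k$ and nonzero reals $a,b$. Let $\Gamma_{[jk]}$ be the corresponding $2\times2$ principal submatrix of $\Gamma$. Let $\delta$ minimize $\|\delta\|_\Sigma^2$ subject to $\delta_j=a$ and $\delta_k=b$. The minimum is
\[
q=(a,b)\,\Gamma_{[jk]}^{-1}\,(a,b)'.
\]
For large $m$, let $\beta$ have $k$th coordinate $-mb$ and all other coordinates zero. Let $\beta^*=\beta+m\delta$, so that $\beta^*_j=ma$ and $\beta^*_k=0$. Define
\[
G(t)=\PP_\beta(P_j\le t,\ P_k>1/4).
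\]

Use the weights $u_j=u\le1/2$ and $u_k=1/8$, with all others zero. Under $\beta$, the FDP is $1$ if $P_j\le u$ and $P_k>1/4$. It is $1/2$ if $P_j\le2u$ and $P_k\le1/4$, and is zero otherwise. Since $P_j$ is uniform,
\[
\FDR=G(u)+\tfrac12\{2u-G(2u)\}.
\]
So \eqref{guar} says that $G(u)\le G(2u)/2$. Iterating gives $G(2^{-i})\le2^{-i}G(1)$ for all $i\ge0$. As $G$ is nondecreasing,
\begin{equation}\label{quad}
G(t)\le2t\,\PP_\beta(P_k>1/4),\qquad 0<t\le1 .
\end{equation}

Take $t=2\bar\Phi(m|a|/\sqrt{v_j}-1)$. The marginal laws give
\begin{equation}\label{marg}
\PP_{\beta^*}(P_j\le t)>0.84,\qquad \PP_\beta(P_k>1/4)<\bar\Phi(m|b|/\sqrt{v_k}-2),
\end{equation}
and $\PP_{\beta^*}(P_k>1/4)=3/4$. The event $\{P_j\le t,\,P_k>1/4\}$ thus has probability above $0.59$ under $\beta^*$. Lemma \ref{l3} with $p=1/2$, together with \eqref{quad}, yields
\begin{equation}\label{key}
\bar\Phi(m\sqrt q)\le4\,\bar\Phi(m|a|/\sqrt{v_j}-1)\,\bar\Phi(m|b|/\sqrt{v_k}-2).
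\end{equation}
Taking logarithms and letting $m\to\infty$ gives $q\ge a^2/v_j+b^2/v_k$. By continuity this holds for all $a,b$. So $\Gamma_{[jk]}^{-1}\succeq\diag(1/v_j,1/v_k)$, or equivalently $\diag(v_j,v_k)\succeq\Gamma_{[jk]}$. This is \eqref{P}.

For Remark 2(i), suppose \eqref{P} fails, and fix $j,k,a,b$ and a large $m$ for which \eqref{key} is false. The strict inequalities \eqref{marg} persist for type $(v,\nu)$ when $\nu$ is large. The rest of the derivation of \eqref{key} does not involve $\nu$, so (iii) leads to a contradiction, and hence so does (ii).

For Remark 2(ii), PRDS and validity give $G(t)\le t\,\PP_\beta(P_k>1/4)$ directly. The remaining steps use only \eqref{marg} and $\PP_{\beta^*}(P_k>1/4)\ge3/4$, which follow from the assumed power and validity.

\vskip6pt
{\it Part} (b). Under \eqref{K}, add independent $\mathcal N_d(0,\diag(v)-\Gamma)$ noise to $\hat\beta$, as in \citet{LF}. The resulting $z$-test $p$-values are independent. Each $g_r$ in Lemma \ref{l2} is then constant, and equality holds.

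Conversely, suppose that a PRDS construction gives equality at $\beta=0$. Then every term of the sum in Lemma \ref{l2} vanishes, for every $j$ and every $u\in(0,1/d]^d$. Put $t=du$ and $J(t)=\PP_0(P_k\le t_k\text{ for all }k)$. The event $\{R_j\ge d\}$ equals $\{P_k\le t_k\text{ for all }k\ne j\}$. The term $r=d$ therefore shows that $J(t)/\prod_kt_k$ is unchanged when $t_j$ is multiplied by $1-1/d$.

Starting from $J(\one)=1$, we get $J(t)=\prod_kt_k$ whenever each $t_k$ is a nonnegative integer power of $1-1/d$. By monotonicity, for all $t\in(0,1]^d$,
\[
J(t)\le(1-1/d)^{-d}\prod_kt_k\le4\prod_kt_k .
\]
Let $\delta$ have no zero coordinate, and let $\bar\Phi(h)=1/(2d)$. For large $m$ take $t_k=2\bar\Phi(m|\delta_k|/\sqrt{v_k}-h)$. Under $\beta^*=m\delta$, a union bound shows that $P_k\le t_k$ for all $k$ with probability at least $1/2$. Lemma \ref{l3} gives $\bar\Phi(m\|\delta\|_\Sigma)\le4\prod_kt_k$. Letting $m\to\infty$ gives $\delta'\Sigma\delta\ge\sum_k\delta_k^2/v_k$. By continuity $\Sigma\succeq\diag(v)^{-1}$, which is \eqref{K}. \qed

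\subsection{Proof of Theorem \ref{t3}}

Suppose that, for infinitely many $d$, some construction with $\max_jv_j\le\kappa$ has $\FDR\le\pi_0\alpha$ for all $\beta$ and all $\alpha\in[\alpha_1,\alpha_2]$. Limits below are taken along these $d$. Write $R(\alpha)$ and $\FDP(\alpha)$ for the number of rejections and the FDP of BH at level $\alpha$.

\vskip6pt
{\it Two parameter values.} The number $\kappa_\rho$ is the largest eigenvalue of the positive definite matrix
\[
\Omega=\begin{pmatrix}1&\rho\\ \rho&\rho\end{pmatrix}.
\]
Let $(a,b)'$ be its unit eigenvector, with $a,b>0$. Choose an integer $K\ge2$ with $\alpha_2K/(K-1)<1$. Define $p$ and $h$ by $1-2p=\alpha_2K/(K-1)$ and $\bar\Phi(h)=p$. Define $m$ by $2\bar\Phi(ma/\sqrt\kappa-h)=\alpha_1/d$. Then $m\to\infty$ and
\begin{equation}\label{logd}
\log d=m^2a^2/(2\kappa)+o(m^2).
\end{equation}
Put $\beta=(0,-mb,\dots,-mb)'$ and $\beta^*=(ma,0,\dots,0)'$.

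Let $\Omega_d$ be the covariance matrix of $\hat\beta_1$ and the average of $\hat\beta_2,\dots,\hat\beta_d$. It equals $\Omega$ with $(1-\rho)/(d-1)$ added to the last entry, so $\Omega_d\succeq\Omega$. Consider vectors $\delta$ with $\delta_1=a$ whose other coordinates average $b$. The minimum of $\|\delta\|_\Sigma^2$ among them is $(a,b)\Omega_d^{-1}(a,b)'$. The minimizer is unique, and by symmetry it is $(a,b,\dots,b)'$. Hence
\[
\|\beta^*-\beta\|_\Sigma^2\le m^2/\kappa_\rho .
\]

{\it An event with few rejections.} Let $E=\{P_1\le\alpha_1/d,\ R(\alpha_2)<K\}$. Under $\beta^*$ only $H_1$ is false, so $\FDP(\alpha_2)\ge(K-1)/K$ whenever $R(\alpha_2)\ge K$. FDR control gives $\PP_{\beta^*}\{R(\alpha_2)\ge K\}\le1-2p$. Since $v_1\le\kappa$, we also have $\PP_{\beta^*}(P_1\le\alpha_1/d)\ge1-p$. Thus $\PP_{\beta^*}(E)\ge p$, and Lemma \ref{l3} gives
\begin{equation}\label{PE}
\log\PP_\beta(E)\ge-m^2/(2\kappa_\rho)+o(m^2).
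\end{equation}

{\it The FDR under $\beta$.} Now $H_1$ is the only true hypothesis. Let $B=d^{-1}\#\{k\ge2:P_k>\alpha_1/2\}$. With $2\bar\Phi(z)=\alpha_1/2$, the marginal laws give $\EE_\beta B\le\bar\Phi(mb/\sqrt\kappa-z)$. So
\begin{equation}\label{EB}
\log\EE_\beta B\le-m^2b^2/(2\kappa)+o(m^2).
\end{equation}

Let $\alpha\in[\alpha_1,\alpha_2]$. If $B\le1/2$ and $P_1\le\alpha(1-B)$, then at least $d(1-B)$ of the $p$-values, including $P_1$, are at most $\alpha(1-B)$. In that case $H_1$ is rejected and $d\,\FDP(\alpha)\ge1$. On $E$, the hypothesis $H_1$ is rejected and $R(\alpha)<K$, so $d\,\FDP(\alpha)\ge d/K$. Together,
\[
d\,\FDP(\alpha)\ge\one(P_1\le\alpha)-\one\{\alpha(1-B)<P_1\le\alpha\}-\one(B>\tfrac12)+(d/K-1)\one_E .
\]
The levels $\alpha$ at which the second indicator equals one lie in $[P_1,P_1+B]$. Since $\pi_0=1/d$, our assumption gives $d\,\EE_\beta\FDP(\alpha)\le\alpha=\PP_\beta(P_1\le\alpha)$. Take expectations in the last display and average over $\alpha\in[\alpha_1,\alpha_2]$. With Markov's inequality for the third indicator, this gives
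\[
(d/K-1)\,\PP_\beta(E)\le\{2+(\alpha_2-\alpha_1)^{-1}\}\,\EE_\beta B .
\]
By \eqref{logd}--\eqref{EB}, it follows that $a^2/\kappa-1/\kappa_\rho\le-b^2/\kappa$. Since $a^2+b^2=1$, this means $\kappa\ge\kappa_\rho$, a contradiction. \qed

\subsection{Proof of Theorem \ref{t4}}

Suppose $1/\kappa_1+(1+\rho)/\kappa_2\le1$, so that $\kappa_1>1$. We split $\hat\beta$ by the usual Gaussian randomization; see, for example, \citet{RY}. Draw $Z\sim\mathcal N_d(0,\Gamma)$ independently of $Y$. The estimates
\[
\hat\beta+(\kappa_1-1)^{1/2}Z\qquad\text{and}\qquad\hat\beta-(\kappa_1-1)^{-1/2}Z
\]
are independent, unbiased and Gaussian. Their covariance matrices are $\kappa_1\Gamma$ and $\tilde\Gamma=\kappa_1\Gamma/(\kappa_1-1)$. Let $P^{(1)}$ be the $z$-test $p$-values of the first. The assumed inequality says that $v_j=\kappa_2\Gamma_{jj}$ is at least $(1+\rho)\tilde\Gamma_{jj}$, so \eqref{P} holds with $\tilde\Gamma$ in place of $\Gamma$. Apply Steps 1--3 of Method 1 to the second estimate, with an independent $W$. By the proof of Theorem \ref{t1}, this gives the required $P^{(2)}$. Since $\rho<1$, the condition $1/\kappa_1+2/\kappa_2\le1$ suffices for every design.

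For necessity, take $d=2$, with $\Gamma_{11}=\Gamma_{22}=1$ and $\Gamma_{12}=\rho\in(0,1)$. Apply the proof of Theorem \ref{t2}(a) to $P^{(2)}$, with $j=1$, $k=2$ and $a=b=1$. Then $q=2/(1+\rho)$. Intersect the event used there with
\[
\{P^{(1)}_1\le t'\},\qquad t'=2\bar\Phi(m/\sqrt{\kappa_1}-2).
\]
Under $\beta^*$ the intersection has probability above $0.59-\bar\Phi(2)>1/2$. Under $\beta$, independence multiplies the earlier probability by $t'$. In place of \eqref{key} we obtain
\[
\bar\Phi(m\sqrt q)\le8\,\bar\Phi(m/\sqrt{\kappa_1}-2)\,\bar\Phi(m/\sqrt{\kappa_2}-1)\,\bar\Phi(m/\sqrt{\kappa_2}-2).
\]
Letting $m\to\infty$ gives $1/\kappa_1+2/\kappa_2\le2/(1+\rho)$. Now let $\rho\to1$. \qed

\end{document}
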